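# Minimax Estimation of Low-rank Direct Effects under Spatially Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang and Yao estimate a rank-$v$ matrix of direct treatment effects on an $m\times m$ grid from $n$ rounds of data. With spatially independent errors and no interference, their leading squared error is $vm/n$, and they leave correlated errors open. We determine how far this rate extends for fixed binary treatments and Gaussian errors that are i.i.d. across rounds, without interference or state variables. Along any row or column of the grid, let $a$ bound each unit's sum of squared treatment correlations, and let $b$ bound the norm of the error covariance. If $a$ exceeds an absolute constant and $n\gtrsim(m/a)\log^3m$, the minimax risk for the worst such design has order
$$\frac{vmk}{n}\log\frac{em}{vk},\qquad k=\min(a,\,b,\,m/v).$$
The lower bound holds even if the error covariance is known, and the rate is attained without estimating it. Methods based on the unitwise least squares estimates can be worse by a polynomial factor, which we also determine.

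**Keywords:** direct effect, low-rank matrix, minimax lower bound, spatial correlation.

## 1 Introduction

In a spatial experiment, the outcome of a unit may respond both to its own treatment and to the treatments of other units. To separate the two, Zhang, Yang & Yao (2024) model the direct effects (DE) as a low-rank matrix and the interference effects as sparse. Their test for interference relies on a fast rate for the DE under the null hypothesis, which they prove for spatially independent errors. Section S2.1 of their supplement raises the extension to correlated errors. It identifies the operator norm of a matrix with dependent entries as the obstacle and suggests assuming local dependence.

Related work falls into three groups. The first concerns low-rank estimation, where minimax rates are known for independent noise (Candès & Plan 2011, Donoho & Gavish 2014). Extensions allow dependence within independent rows (Agterberg et al. 2022) or a separable covariance (Zhang & Mondelli 2024). The second group bounds the norms of dependent Gaussian matrices (Lust-Piquard 1986, Buchholz 2001, Bandeira et al. 2023). Such bounds control spectral estimators but do not show that they are optimal. The third group concerns regression. For a scalar effect, least squares is governed by the product of treatment and error correlations (Moulton 1986, Barrios et al. 2012). Generalized least squares can improve on it (Zellner 1962), but here it requires an $m^2\times m^2$ covariance matrix, while $n$ may be smaller than $m$.

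We study the Gaussian model of Section 2, which has no interference or state variables, and make three contributions.

Firstly, we prove the lower bound stated in the abstract, including its logarithm. It persists for nearly orthogonal treatments in the range specified in Theorem 1.

Secondly, we attain this bound when $n\gtrsim(m/a)\log^3m$. The cost of error correlation therefore stops growing once $b$ reaches $a$. For bounded $a$, arbitrary unknown spatial correlation costs only a logarithm, with no locality assumption.

Thirdly, we find the best rate among functions of the unitwise least squares estimates, which include nuclear-norm penalized least squares. For rank one, bounded $a$ and unrestricted error correlation, this rate is $m^{3/2}/n$, whereas the optimum is $m\log m/n$.

Section 2 gives the model and Section 3 the estimators. Section 4 states the results and Section 5 discusses their scope. Lemmas and proofs are in Sections S1 and S2.

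## 2 Low-rank Treatment Effect Model with Correlated Errors

Index the units by $u=(r,c)\in\{1,\dots,m\}^2$, with $m\ge2$. We observe
$$Y_{i,u}=M_{i,u}L_u+\varepsilon_{i,u},\qquad i=1,\dots,n.\tag{1}$$
The design $M\in\{-1,1\}^{n\times m^2}$ is fixed, $L\in\mathbb R^{m\times m}$ is the DE matrix, and the vectors $\varepsilon_i$ are independent $\mathcal N(0,\Sigma)$. This is the model of Zhang, Yang & Yao (2024) with zero state and interference coefficients, so our lower bounds also apply to their full model with correlated errors.

Put $\Gamma=M^\top M/n$. A *line* $\ell$ is a row or column of the grid, and $\Gamma_\ell,\Sigma_\ell$ are the corresponding $m\times m$ principal submatrices. Let $a,b\in[1,m]$.

**Assumption 1** *For every line $\ell$ and every $u\in\ell$, $\sum_{u'\in\ell}\Gamma_{uu'}^2\le a$.*

**Assumption 2** *For every unit $u$, $\Sigma_{uu}\le1$. For every line $\ell$, $\|\Sigma_\ell\|_{\rm op}\le b$.*

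Denote these classes by $\mathcal M(a)$ and $\mathcal S(b)$. Neither assumption involves pairs of units that share no line. The value $a=m$ allows every design, and $b=m$ allows every error correlation. The class $\mathcal M(a)$ is empty unless $n\ge m/a$, because $m^2=(\operatorname{tr}\Gamma_\ell)^2\le n\operatorname{tr}\Gamma_\ell^2\le nma$.

Let $\theta_1(A)\ge\theta_2(A)\ge\cdots$ be the singular values of $A$. For an integer $1\le v\le m$, let $\mathcal B_0(v)$ be the set of matrices of rank at most $v$. Write $\mathcal T_v(A)$ for a best rank-$v$ approximation and $\Delta_v(A)=\sum_{j>v}\theta_j^2(A)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $K_0$ is a sufficiently large absolute constant. Define
$$x_*=\min(x,m/v),\qquad \Psi(x)=\frac{vmx_*}{n}\log\frac{em}{vx_*}.$$
The function $\Psi$ is nondecreasing, with maximum $m^2/n$.

## 3 Estimation Procedures

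### 3.1 Least squares

The unitwise estimates form the matrix $\bar Z$ with $\bar Z_u=n^{-1}\sum_iM_{i,u}Y_{i,u}$. In model (1), the criterion of Zhang, Yang & Yao (2024) equals $\|\bar Z-L\|_F^2+\lambda\|L\|_*$ up to an additive constant. For nonrandom $\lambda$, its minimizer is a function of $\bar Z$.

### 3.2 Whitening the treatments

Take a batch of $2n'$ rounds arranged in pairs $(i_l,i_l')$, with a sign $s_l$ for each pair. Define
$$\tilde M_{l,u}=(M_{i_l,u}+\mathrm i\,s_lM_{i_l',u})/\sqrt2,\qquad \tilde\Gamma=\tilde M^*\tilde M/n',$$
and form $\tilde Y$ and $\tilde\varepsilon$ in the same way. Then $\tilde Y_u=\tilde M_uL_u+\tilde\varepsilon_u$ in $\mathbb C^{n'}$. Pairing makes the noise *circular*: its law is unchanged when it is multiplied by a complex number of modulus one.

For a line $\ell$, let $\tilde M_\ell$ contain the columns of $\tilde M$ indexed by $\ell$. Using the Moore–Penrose inverse, set
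$$W=n'^{-1/2}\tilde M_\ell\tilde\Gamma_\ell^{-1/2},\qquad \delta_u=(\tilde\Gamma_\ell^{1/2})_{uu},\qquad Z_u=\frac{W_u^*\tilde Y_u}{n'^{1/2}\delta_u}\quad(u\in\ell).$$
Doing this for all rows gives a matrix $Z^{\rm row}$, and doing it for all columns gives $Z^{\rm col}$. Also put $Z^{\rm ls}_u=\tilde M_u^*\tilde Y_u/n'$.

The matrix $Z^{\rm row}$ estimates $Ly$ well for each fixed $y$, and $Z^{\rm col}$ does the same for $L^\top y$. We combine them by alternating multiplication.

### 3.3 Alternating iteration

Given complex $m\times m$ matrices $Z_0,\dots,Z_T$ and a positive integer $d\le m/2$, define $\operatorname{Power}_d(Z_0,\dots,Z_T)$ as follows.

1. Draw an $m\times2d$ matrix $G$ with independent circular complex Gaussian entries of variance $1/d$. Put $U_0=Z_0G$.
2. For $t=1,\dots,T$, compute from $U_{t-1}$ a matrix $V_t$ with $2d$ orthonormal columns whose span contains the range of $U_{t-1}$. Put $U_t=Z_tV_t$.
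3. Average the matrices $U_tV_t^*$ over $t=1,\dots,T$, transposing (without conjugation) those with odd $t$. Return the real part.

**Algorithm 1** Put $\rho=m/(av)$. If $\rho\le4$, return $\bar Z$. Otherwise set
$$J=\lceil\log\rho\rceil,\qquad T=64J,\qquad n_j=\left\lfloor\frac{n(2^{-j}+J^{-1})}{8(T+1)}\right\rfloor\quad(1\le j\le J).$$

1. Permute the rounds uniformly at random. For each $j$, allocate $T+1$ batches of $2n_j$ rounds to phase $j$. All batches are disjoint, and together they use at most $n/2$ rounds. Pair consecutive rounds within batches and draw independent uniform signs.
2. Repeat step 1 until every batch satisfies
$$\sum_{u'\in\ell}|\tilde\Gamma_{uu'}|^2\le4a\qquad\text{for all lines $\ell$ and all $u\in\ell$}.\tag{2}$$
3. Let $\hat L_J$ be the rank-$v$ truncation of the least squares matrix computed from the unallocated rounds.
4. For $j=J,\dots,1$, use batch $t$ of phase $j$ to form
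$$Z_t=\begin{cases}Z^{\rm ls}-\hat L_j,&t=0,\\ (Z^{\rm col}-\hat L_j)^\top,&t\text{ odd},\\ Z^{\rm row}-\hat L_j,&t\ge2\text{ even},\end{cases}$$
and set $\hat L_{j-1}=\mathcal T_v\{\hat L_j+\operatorname{Power}_{2v}(Z_0,\dots,Z_T)\}$.
5. Return $\hat L_0$.

The algorithm uses neither $\Sigma$ nor $b$, and $a$ can be computed from the design.

## 4 Theoretical Analysis

### 4.1 Lower bound

**Theorem 1** *Suppose that $a\ge K_0$ and $n\ge K_0(m/a)\log m$. There exist $M\in\mathcal M(a)$ and $\Sigma\in\mathcal S(b)$ such that*
$$\inf_{\hat L}\sup_{L\in\mathcal B_0(v)}\mathbb E\|\hat L-L\|_F^2\gtrsim\Psi(a\wedge b),$$
*where $\hat L$ may depend on $M$ and $\Sigma$. If $\eta\in(0,1]$ satisfies*
$$K_0\eta^{-2}\log m\le\min\Big[n,\ \{m/(v(a\wedge b))\}^{1/2}\Big],$$
*then $M$ can also be chosen with $|\Gamma_{uu'}|\le\eta$ for all $u\ne u'$.*

When $\eta=1/(32s)$ is admissible, the design satisfies the restricted eigenvalue condition used by Zhang, Yang & Yao (2024). Indeed, if $|I|\le s$ and $\|x_{I^c}\|_1\le3\|x_I\|_1$, then
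$$x^\top\Gamma x\ge\|x\|_2^2-\eta\|x\|_1^2\ge\|x_I\|_2^2/2.$$
The covariance can also be made nonsingular. Replacing $\Sigma$ by $(\Sigma+I)/2$ only rescales the problem and adds independent noise.

### 4.2 Estimation error bounds

**Theorem 2** *Suppose that Assumption 1 holds and $n\ge K_0(m/a)\log^3(em)$. For every $L$ and every $\Sigma$ with $\max_u\Sigma_{uu}\le1$, the output of Algorithm 1 satisfies*
$$\mathbb E\|\hat L-L\|_F^2\lesssim\Delta_v(L)+\Psi(a).$$

For least squares the corresponding rate is
$$\Psi_{\rm ls}=\min\{1,(a/b_*)^{1/2}\}\,\Psi(b).$$

**Theorem 3** *(a) Under Assumptions 1 and 2,*
$$\mathbb E\sum_{j\le v}\theta_j^2(\bar Z-L)\lesssim\Psi_{\rm ls},\qquad \mathbb E\|\mathcal T_v(\bar Z)-L\|_F^2\lesssim\Delta_v(L)+\Psi_{\rm ls}.$$

*(b) Suppose that $a\ge K_0$ and $n\ge K_0(m/a)\log m$. There exist $M\in\mathcal M(a)$ and $\Sigma\in\mathcal S(b)$ such that every estimator that uses the outcomes only through $\bar Z$ has maximal risk $\gtrsim\Psi_{\rm ls}$ over $\mathcal B_0(v)$.*

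The matrix whose norm Zhang, Yang & Yao (2024) ask to control is, in model (1), $\chi=n(\bar Z-L)$. Taking $v=1$ gives
$$\mathbb E\|\chi\|_{\rm op}^2\lesssim nm\min(b,\sqrt{ab})\log(em/b).$$
This follows from the noncommutative Khintchine inequality, and part (b) shows that it is sharp. Hence no improvement of the norm bound can make least squares optimal.

Using $\mathcal T_v(\bar Z)$ when $b\le a$ and Algorithm 1 when $b>a$, we obtain the main result.

**Corollary 1** *If $a\ge K_0$ and $n\ge K_0(m/a)\log^3(em)$, then*
$$\sup_{M\in\mathcal M(a)}\ \inf_{\hat L}\ \sup_{\Sigma\in\mathcal S(b),\,L\in\mathcal B_0(v)}\mathbb E\|\hat L-L\|_F^2\asymp\Psi(a\wedge b).$$

The condition on $n$ is within a factor of order $\log^3(em)$ of the necessary condition $n\ge m/a$.

### 4.3 Local and decaying dependence

The last result specializes to distance-based assumptions. Local dependence removes the logarithm, and its cost is the range of dependence rather than the area of a neighborhood. For unrestricted errors, the critical decay exponent of the treatment correlation is $1/2$.

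**Theorem 4** *Assume throughout that $\max_u\Sigma_{uu}\le1$.*

*(a) Let $1\le h\le m$ be an integer, and suppose that $\Sigma_{uu'}=0$ whenever $\|u-u'\|_\infty\ge h$. For every design, the risk of $\mathcal T_v(\bar Z)$ over $\mathcal B_0(v)$ is $\lesssim\min(vmh,m^2)/n$. For some design and some such $\Sigma$, every estimator has maximal risk at least of this order.*

*(b) Consider designs with $|\Gamma_{uu'}|\le\|u-u'\|_\infty^{-\alpha}$ for $u\ne u'$.*

- *If $\alpha>1/2$ and $n\ge K_0m\log^3(em)$, Algorithm 1 has risk at most $K_\alpha vm\log(em/v)/n$ over $\mathcal B_0(v)$ for every $\Sigma$, where $K_\alpha$ depends only on $\alpha$.*
- *If $0<\alpha<1/2$ and $n$ is a multiple of $n_0=\lceil K_0m^{2\alpha}\log m\rceil$, some such design and some $\Sigma$ have minimax risk $\gtrsim m^{2-2\alpha}/(n\log m)$ over $\mathcal B_0(1)$.*

## 5 Concluding Remarks

Corollary 1 concerns the worst design in $\mathcal M(a)$, and a particular design may be easier. Our upper bounds assume Gaussian errors and exclude state variables and interference. They address the estimation step under the null hypothesis, not the calibration of the bootstrap test. In Theorem 2, Gaussianity is used only to make the paired noise circular. We do not know whether the same rate holds for all sub-Gaussian errors.

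## S1 Key Lemmas

The lower bounds use the following partition. Let $g=2^t\le m$, and choose $\pi:\{1,\dots,m\}\to\mathbb F_2^t$ with all fibers of size between $m/(2g)$ and $2m/g$. Assign unit $(r,c)$ to the *class* $z(r,c)=\pi(r)+\pi(c)$. Each class meets each line in at most $2m/g$ units and has at least $m^2/(2g)$ units in total. For $\varphi:\mathbb F_2^t\to\mathbb R$, put $L^\varphi_u=\varphi(z(u))$. A similar Fourier structure produces the logarithm in the norm of a random Toeplitz matrix (Meckes 2007).

**Lemma S1** *Let $g\ge v/2$. Suppose that, when $L=L^\varphi$, the observations can be simulated from $y\sim\mathcal N(\varphi,\omega^2I_g)$ without knowing $\varphi$. Then*
$$\inf_{\hat L}\sup_{L\in\mathcal B_0(v)}\mathbb E\|\hat L-L\|_F^2\gtrsim\frac{\omega^2m^2v}{g}\log\frac{2eg}{v}.$$

**Lemma S2** *Suppose that $\max_u\Sigma_{uu}\le1$ and that a batch of $n'$ pairs satisfies (2). The errors of $Z^{\rm ls}$, $Z^{\rm row}$ and $Z^{\rm col}$ are circular, and $\mathbb E\|Z^{\rm ls}-L\|_F^2\le m^2/n'$. For every unit vector $y\in\mathbb C^m$,*
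$$\mathbb E\|(Z^{\rm row}-L)y\|_2^2\le\frac{4am}{n'},\qquad \mathbb E\|(Z^{\rm col}-L)^\top y\|_2^2\le\frac{4am}{n'}.$$

**Lemma S3** *Let $A\in\mathbb R^{m\times m}$, with $A_t=A$ for even $t$ and $A_t=A^\top$ for odd $t$. Let $Z_t=A_t+E_t$, where $E_0,\dots,E_T$ are independent and circular. Suppose that, for some $\tau>0$ and $\rho\ge1$,*
$$\mathbb E\|E_0\|_F^2\le\rho d\tau,\qquad \mathbb E\|E_ty\|_2^2\le\tau\|y\|_2^2\quad(t\ge1,\ y\in\mathbb C^m).$$
*Then $\hat A=\operatorname{Power}_d(Z_0,\dots,Z_T)$ satisfies*
$$\mathbb E\|\hat A-A\|_F^2\le2\Delta_d(A)+\frac{\log(4\rho)}{T}\|A\|_F^2+4d\tau.$$

The iteration is a noisy power method. The analyses of Hardt & Price (2014) and Balcan et al. (2016) require much smaller noise in the signal subspace, which Lemma S2 does not supply. Ene & Nguyen (2026) analyze a single-vector version through a logarithmic potential. We use the subharmonicity argument of Herman (1983), which circularity makes available.

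## S2 Theoretical Proofs

### S2.1 Proof of Lemma S1

Every Walsh character $w$ satisfies $w(\pi(r)+\pi(c))=w(\pi(r))w(\pi(c))$. Thus $L^\varphi\in\mathcal B_0(v)$ if $\varphi$ has at most $v'=\lceil v/2\rceil\le g$ nonzero Walsh coefficients.

Given $\hat L$, let $\hat\varphi$ consist of its class averages. Then
$$\|\hat L-L^\varphi\|_F^2\ge\frac{m^2}{2g}\|\hat\varphi-\varphi\|_2^2.$$
In the orthonormal Walsh basis, the problem is to estimate a $v'$-sparse mean in $\mathbb R^g$ under $\mathcal N(0,\omega^2I_g)$ noise. Its minimax squared error is $\gtrsim\omega^2v'\log(eg/v')$ (Birgé & Massart 2001). Finally, $v'\ge v/2$ and $\log(eg/v')\ge\frac12\log(2eg/v)$. ∎

### S2.2 Proof of Lemma S2

Let $\nu$ be the spectral measure of $\tilde\Gamma_\ell$ at coordinate $u$. It satisfies $\int x\,d\nu=1$ and, by (2), $\int x^2d\nu\le4a$. Hölder's inequality gives
$$1\le\Big(\int x^{1/2}d\nu\Big)^{2/3}\Big(\int x^2d\nu\Big)^{1/3}.$$
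Hence $\delta_u^2\ge1/(4a)$. This bound on the square root of a Gram matrix also appears in Montanaro (2007).

Since $W^*\tilde M_\ell=n'^{1/2}\tilde\Gamma_\ell^{1/2}$, we have $Z_u-L_u=W_u^*\tilde\varepsilon_u/(n'^{1/2}\delta_u)$. Let $D=\operatorname{diag}(\delta_u)$, and write $\circ$ for the entrywise product. The error covariance along $\ell$ is
$$n'^{-1}D^{-1}(\Sigma_\ell\circ W^*W)D^{-1}\preceq(4a/n')I.$$
Here we used $W^*W\preceq I$ and the Schur product theorem, which together give $\Sigma_\ell\circ W^*W\preceq\Sigma_\ell\circ I\preceq I$. Summing over the $m$ rows, or over the $m$ columns, proves the two displayed bounds.

Each entry of $Z^{\rm ls}$ has variance at most $1/n'$. All three errors are complex-linear in $\tilde\varepsilon$ and are therefore circular. ∎

### S2.3 Proof of Lemma S3

Put $H=\sum_{j\le d}\theta_j^2(A)$. We first show that
$$\prod_{t=0}^T\mathbb E\|U_t\|_F^2\ge H^{T+1}.\tag{S1}$$
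Fix $k\le d$, and write
$$P_k(B)=\prod_{j\le k}\theta_j^2(B)=\|\wedge^kB\|_{\rm op}^2.$$
This function is submultiplicative. All logarithms below have integrable positive parts, so their expectations exist in $[-\infty,\infty)$.

For $\xi\in\mathbb C$, define
$$\Pi(\xi)=(A_T+\xi E_T)\cdots(A_0+\xi E_0)G.$$
Because $Z_tU_{t-1}=U_tV_t^*U_{t-1}$, we have $\Pi(1)=U_TV_T^*U_{T-1}\cdots V_1^*U_0$. Consequently
$$P_k(\Pi(1))\le\prod_{t=0}^TP_k(U_t).$$

The function $\log P_k(\Pi(\xi))$ is twice the logarithm of the norm of a matrix polynomial. It is therefore subharmonic or identically $-\infty$, and its mean on the unit circle is at least its value at zero. By circularity, $\Pi(\xi)$ has the law of $\Pi(1)$ when $|\xi|=1$. Thus
$$\mathbb E\log P_k(\Pi(1))\ge\mathbb E\log P_k(\Pi(0)).$$

The singular values of $A_T\cdots A_0$ are $\theta_j^{T+1}(A)$. Projecting onto its first $k$ left singular vectors gives
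$$P_k(\Pi(0))\ge P_k(A)^{T+1}\det(G_kG_k^*),$$
where $G_k$ is distributed as the first $k$ rows of $G$. By Gram–Schmidt, the determinant is a product of $k$ variables $\gamma_x/d$, where $\gamma_x$ is Gamma with unit scale and shape $x\ge d+1$. Jensen's inequality gives
$$\mathbb E\log\gamma_x\ge-\log\mathbb E\gamma_x^{-1}=\log(x-1)\ge\log d.$$
Hence $\mathbb E\log\det(G_kG_k^*)\ge0$.

Now define the nonincreasing sequence
$$\mu_j=\exp\Big\{\frac1{T+1}\sum_{t=0}^T\mathbb E\log\theta_j^2(U_t)\Big\}.$$
The preceding inequalities show that $\prod_{j\le k}\mu_j\ge\prod_{j\le k}\theta_j^2(A)$ for every $k\le d$. Weak log-majorization implies weak majorization (Bhatia 1997, Chapter II), so $\sum_{j\le d}\mu_j\ge H$. By Jensen's and Hölder's inequalities,
$$\sum_{j\le d}\mu_j\le\sum_{j\le d}\prod_{t=0}^T\{\mathbb E\theta_j^2(U_t)\}^{1/(T+1)}\le\prod_{t=0}^T(\mathbb E\|U_t\|_F^2)^{1/(T+1)}.$$
This proves (S1).

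For $t\ge1$, the matrix $E_t$ is centered and independent of $V_t$. Therefore $\mathbb E\|E_tV_t\|_F^2\le2d\tau$, and
$$\begin{aligned}\mathbb E\|U_tV_t^*-A_t\|_F^2&=\|A\|_F^2-\mathbb E\|A_tV_t\|_F^2+\mathbb E\|E_tV_t\|_F^2\\&\le\|A\|_F^2-\mathbb E\|U_t\|_F^2+4d\tau.\end{aligned}\tag{S2}$$
By convexity, the risk of $\hat A$ is at most the average of these quantities.

If $H\le\Delta_d(A)+d\tau$, the first line of (S2) is at most $2\Delta_d(A)+3d\tau$, which suffices. Otherwise
$$\mathbb E\|U_0\|_F^2\le2\{H+\Delta_d(A)+\rho d\tau\}\le4\rho H.$$
Then (S1) and the arithmetic–geometric mean inequality give
$$\frac1T\sum_{t=1}^T\mathbb E\|U_t\|_F^2\ge H(4\rho)^{-1/T}\ge H\Big\{1-\frac{\log(4\rho)}T\Big\}.$$
Substituting this in (S2) completes the proof. ∎

### S2.4 Proof of Theorem 1

Let $K_1\ge4$ be the absolute constant specified below, and take $K_0\ge8K_1$. Put
$$k=(a\wedge b)_*,\qquad k_0=\min(a/K_0,\,b,\,m/v).$$
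Then $k_0\ge1$ and $k/K_0\le k_0\le k$. Take $p=1$ for the first assertion and $p=\lceil K_1\eta^{-2}\log m\rceil$ for the second. In both cases $p\le n$ and $p\le\{m/(vk)\}^{1/2}$.

Let $g$ be the power of two in $(m/(2k_0p),\,m/(k_0p)]$. Then $1\le g\le m$ and
$$2g/v\ge\{m/(vk)\}^{1/2}\ge1.$$
In the partition of Section S1, each class meets each line in at most $4k_0p$ units.

*The design.* Draw vectors $f_u\in\{-1,1\}^p$ and signs $\zeta_{i,z}$, all independently and uniformly. Let $j(i)\in\{1,\dots,p\}$ be congruent to $i$ modulo $p$, and set
$$M_{i,u}=\zeta_{i,z(u)}f_{u,j(i)}.$$
Each index $j$ occurs in a fraction at most $2/p$ of the rounds. For $K_1$ large enough, the following hold together with positive probability:

1. $\Gamma_{uu'}^2\le K_1\log m/n$ for units in different classes.
2. $\Gamma_{uu'}^2\le K_1\log m/p$ for distinct units in the same class.
3. For every intersection of a class and a line, the matrix $F$ with rows $f_u^\top$ satisfies $\|F\|_{\rm op}^2\le K_1k_0p$.

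The first two follow from Hoeffding's inequality and a union bound. The third is automatic for $p=1$. Otherwise $p\ge\log m$, and we take a union bound over at most $2m^2$ intersections. For each one, $\|F\|_{\rm op}\lesssim\sqrt{4k_0p}+\sqrt p+x$ with probability at least $1-2e^{-x^2}$ (Vershynin 2018, Theorem 4.4.5).

Fix such a realization. On a class–line intersection, $\Gamma$ has unit diagonal and is dominated by $2FF^\top/p$. Each row of this block therefore has squared norm at most $2K_1k_0\le a/2$. The other units of the line contribute at most $K_1m\log m/n\le a/2$. Hence $M\in\mathcal M(a)$. For the second choice of $p$, properties 1 and 2 also give $|\Gamma_{uu'}|\le\eta$ for $u\ne u'$.

*The errors.* Let $\varepsilon_{i,u}=f_u^\top\xi_{i,z(u)}$, where the $\xi_{i,z}$ are independent $\mathcal N(0,I_p/(K_1p))$ vectors. The variances equal $1/K_1$. Each $\Sigma_\ell$ is block diagonal with blocks $FF^\top/(K_1p)$, so its norm is at most $k_0\le b$. Thus $\Sigma\in\mathcal S(b)$.

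*The reduction.* Let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^p$. Under $L^\varphi$,
$$Y_{i,u}=f_u^\top x_{i,z(u)},\qquad x_{i,z}=\varphi(z)\zeta_{i,z}\mathbf e_{j(i)}+\xi_{i,z}.$$
Even if all the $x_{i,z}$ are revealed, the statistics $y_z=n^{-1}\sum_i\zeta_{i,z}\mathbf e_{j(i)}^\top x_{i,z}$ are sufficient for $\varphi$. They are independent $\mathcal N(\varphi(z),1/(K_1pn))$. Lemma S1 bounds the risk below by a constant multiple of
$$\frac{m^2v}{png}\log\frac{2eg}{v}\ge\frac{vmk_0}{2n}\log\frac{em}{vk}\gtrsim\Psi(a\wedge b).\qquad∎$$

### S2.5 Proof of Theorem 2

If $\rho\le4$, the risk is at most $m^2/n\le4\Psi(a)$. Suppose that $\rho>4$, so that $2v\le m/2$. Since $J\le\log(em)$, the condition on $n$ gives
$$n_j\gtrsim n2^{-j}/J,\qquad n_j\gtrsim n/J^2\ge K_0(m/a)\log(em).$$

Consider a batch of $n'$ pairs. The real part of $\tilde\Gamma_{uu'}$ is the mean of $2n'$ signs sampled without replacement from a population with mean $\Gamma_{uu'}$. Given the permutation, the imaginary part is a mean of $n'$ independent centered variables in $[-1,1]$. Hoeffding's (1963) inequality applies to both, and yields
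$$\mathbb P\big(|\tilde\Gamma_{uu'}-\Gamma_{uu'}|^2>a/m\big)\le4\exp\{-n'a/(4m)\}.$$
Take a union bound over $m^4$ pairs of units and $J(T+1)$ batches. For large $K_0$, condition (2) then holds with probability at least $1/2$ in each attempt. The accepted split is independent of the errors, and we condition on it.

Write $\Delta=\Delta_v(L)$ and $e_j=\mathbb E\|\hat L_j-L\|_F^2$. For any matrix $B$, we have $\|\mathcal T_v(B)-B\|_F\le\|\mathcal T_v(L)-B\|_F$. The triangle inequality gives
$$\|\mathcal T_v(B)-L\|_F^2\le2\Delta+8\|B-L\|_F^2.\tag{S3}$$
In particular, $e_J\le2\Delta+16m^2/n$.

Condition on $\hat L_j$, which is independent of the batches in phase $j$. By Lemma S2, Lemma S3 applies with
$$A=L-\hat L_j,\qquad d=2v,\qquad\tau=\tau_j=4am/n_j.$$
The condition on $E_0$ holds because $\rho d\tau_j=8m^2/n_j$. Moreover, $\Delta_{2v}(A)\le\Delta$ and $\log(4\rho)/T\le1/32$. Combining Lemma S3 with (S3) gives
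$$e_{j-1}\le e_j/4+18\Delta+64v\tau_j.$$
Since $4^{-J}\le1/\rho$ and $\tau_j\lesssim2^jamJ/n$, iteration yields
$$e_0\lesssim\Delta+\frac{m^2}{\rho n}+\frac{vmaJ}{n}\sum_{j\ge1}2^{-j}\lesssim\Delta+\Psi(a).\qquad∎$$

### S2.6 Proof of Theorem 3

*(a)* Put $E=\bar Z-L$ and $k=a\wedge b$. Along a line, $E$ has covariance $Q_\ell/n$, where $Q_\ell=\Sigma_\ell\circ\Gamma_\ell$.

The Schur product theorem gives $\|Q_\ell\|_{\rm op}\le b$. Since $(\Sigma_\ell^2)_{uu}\le b$, Cauchy–Schwarz bounds each absolute row sum of $Q_\ell$ by $\sqrt{ab}$. Each row also has squared norm at most $k$. Thus
$$\|Q_\ell\|_{\rm op}\le\sqrt{kb},\qquad\operatorname{tr}Q_\ell^2\le mk.$$
For $q\ge2$, the Schatten norm therefore satisfies $\|Q_\ell\|_q\le\sqrt{kb}\,(m/b)^{1/q}$.

For a centered Gaussian matrix and a positive integer $q$, the noncommutative Khintchine inequality (Lust-Piquard 1986, Buchholz 2001) states that
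$$\{\mathbb E\operatorname{tr}(EE^\top)^q\}^{1/q}\lesssim q\max\{\|\mathbb EEE^\top\|_q,\ \|\mathbb EE^\top E\|_q\}.$$
Each matrix on the right is a sum of $m$ matrices $Q_\ell/n$. By Hölder's and Jensen's inequalities,
$$\mathbb E\sum_{j\le v}\theta_j^2(E)\lesssim q\,\frac{vm\sqrt{kb}}n\Big(\frac m{vb}\Big)^{1/q}.$$
If $b\le m/v$, take $q=2+\lceil\log(m/(vb))\rceil$. Otherwise take $q=2$ and also use $\mathbb E\|E\|_F^2\le m^2/n$. Both cases give the first bound.

For the second bound, put $B=\mathcal T_v(\bar Z)-\mathcal T_v(L)$, which has rank at most $2v$. Optimality of the truncation gives $\|B\|_F^2\le2\langle E+L-\mathcal T_v(L),B\rangle$. Hence
$$\|\mathcal T_v(\bar Z)-L\|_F^2\lesssim\Delta_v(L)+\sum_{j\le v}\theta_j^2(E).\tag{S4}$$

*(b)* If $a\ge b_*$, Theorem 1 applies. Otherwise use the partition with $g\in(m/(2b_*),m/b_*]$. Let the errors be constant on each class and independent across classes, with variance $1/4$. Each class meets a line in at most $4b_*$ units, so $\Sigma\in\mathcal S(b)$.

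Put $\gamma=\frac14(a/b_*)^{1/2}$. The condition on $n$ ensures that $\gamma n\ge1$. In the first $\lfloor\gamma n\rfloor$ rounds, assign independent uniform signs to classes. In the remaining rounds, assign them to individual units. With positive probability, every entry of $\Gamma$ is within $(K_1\log m/n)^{1/2}$ of its expectation. For such a realization,
$$\sum_{u'\in\ell}\Gamma_{uu'}^2\le1+8b_*\gamma^2+2K_1m\log m/n\le a.$$

The first group of rounds contributes noise to $\bar Z$ that is constant on classes and independent across them. Its variance is
$$\omega^2=\lfloor\gamma n\rfloor/(4n^2)\ge\gamma/(8n).$$
The other rounds add independent noise whose law does not depend on $L$. Lemma S1, applied to the observation $\bar Z$, gives a lower bound of order $\gamma\Psi(b)\asymp\Psi_{\rm ls}$. ∎

### S2.7 Proof of Theorem 4

*(a)* Put $g=\lceil m/h\rceil$, pad the grid with zeros, and divide it into $h\times h$ blocks. Color the blocks with four colors according to the parities of their two indices. Let $E$ be the part of $\sqrt n(\bar Z-L)$ on one color. Its covariances vanish between blocks and have absolute value at most one within a block.

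These absolute covariances are dominated by the covariances of $G\otimes\mathbf 1_h\mathbf 1_h^\top$, where $G$ is a $g\times g$ standard Gaussian matrix. Wick's formula therefore gives
$$\mathbb E\operatorname{tr}(EE^\top)^g\le h^{2g}\,\mathbb E\operatorname{tr}(GG^\top)^g\le h^{2g}g\,\mathbb E\|G\|_{\rm op}^{2g}.$$
By Gaussian concentration, $(\mathbb E\|G\|_{\rm op}^{2g})^{1/g}\lesssim g$. Hence $\mathbb E\|E\|_{\rm op}^2\lesssim h^2g\lesssim mh$. Summing the four colors, and using (S4) together with $\mathbb E\|\bar Z-L\|_F^2\le m^2/n$, proves the upper bound.

For the lower bound, take $M\equiv1$ and standard normal errors that are constant on blocks and independent across them. Put $g'=\lfloor m/h\rfloor$. Let $L$ take an arbitrary constant value on each full block in the first $\min(v,g')$ block rows, and let it vanish elsewhere. Then $L\in\mathcal B_0(v)$. There are $g'\min(v,g')$ unrestricted normal means, each observed with variance $1/n$ and counted $h^2$ times in the loss. The minimax risk is thus at least
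$$h^2g'\min(v,g')/n\gtrsim\min(vmh,m^2)/n.$$

*(b)* For $\alpha>1/2$, apply Theorem 2 with $a=\min(m,\,1+2\sum_{j\ge1}j^{-2\alpha})$.

For $\alpha<1/2$, Hoeffding's inequality provides a design of $n_0$ rounds with $|\Gamma_{uu'}|\le m^{-\alpha}$ for all $u\ne u'$. Repeat it $n/n_0$ times. Take $\Sigma=\Gamma$ and $L=\varphi\mathbf 1\mathbf 1^\top$, with $\varphi\in\mathbb R$.

Then $Y_i\sim\mathcal N(\varphi M_i,\Gamma)$, where the treatment vector $M_i$ of round $i$ lies in the range of $\Gamma$. This is a Gaussian location model with information
$$\sum_iM_i^\top\Gamma^+M_i=n\operatorname{rank}\Gamma\le nn_0.$$
Its minimax risk for $L$ is at least $m^2/(nn_0)\gtrsim m^{2-2\alpha}/(n\log m)$. ∎

## References

Agterberg, J., Lubberts, Z. & Priebe, C. E. (2022), 'Entrywise estimation of singular vectors of low-rank matrices with heteroskedasticity and dependence', *IEEE Transactions on Information Theory* **68**.

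Balcan, M. F., Du, S. S., Wang, Y. & Yu, A. W. (2016), 'An improved gap-dependency analysis of the noisy power method', arXiv:1602.07046.

Bandeira, A. S., Boedihardjo, M. T. & van Handel, R. (2023), 'Matrix concentration inequalities and free probability', *Inventiones Mathematicae* **234**.

Barrios, T., Diamond, R., Imbens, G. W. & Kolesár, M. (2012), 'Clustering, spatial correlations, and randomization inference', *Journal of the American Statistical Association* **107**.

Bhatia, R. (1997), *Matrix Analysis*, Springer.

Birgé, L. & Massart, P. (2001), 'Gaussian model selection', *Journal of the European Mathematical Society* **3**.

Buchholz, A. (2001), 'Operator Khintchine inequality in non-commutative probability', *Mathematische Annalen* **319**.

Candès, E. J. & Plan, Y. (2011), 'Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements', *IEEE Transactions on Information Theory* **57**.

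Donoho, D. & Gavish, M. (2014), 'Minimax risk of matrix denoising by singular value thresholding', *The Annals of Statistics* **42**.

Ene, A. & Nguyen, H. L. (2026), 'Gap-free differentially private PCA for Gaussian data', arXiv:2609.31614.

Hardt, M. & Price, E. (2014), 'The noisy power method: a meta algorithm with applications', arXiv:1311.2495.

Herman, M. R. (1983), 'Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2', *Commentarii Mathematici Helvetici* **58**.

Hoeffding, W. (1963), 'Probability inequalities for sums of bounded random variables', *Journal of the American Statistical Association* **58**.

Lust-Piquard, F. (1986), 'Inégalités de Khintchine dans $C_p$ ($1<p<\infty$)', *Comptes Rendus de l'Académie des Sciences* **303**.

Meckes, M. W. (2007), 'On the spectral norm of a random Toeplitz matrix', *Electronic Communications in Probability* **12**.

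Montanaro, A. (2007), 'On the distinguishability of random quantum states', *Communications in Mathematical Physics* **273**.

Moulton, B. R. (1986), 'Random group effects and the precision of regression estimates', *Journal of Econometrics* **32**.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Zellner, A. (1962), 'An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias', *Journal of the American Statistical Association* **57**.

Zhang, W., Yang, Y. & Yao, F. (2024), 'Spatial interference detection in treatment effect model', arXiv:2409.04836. Supplementary material under the title 'High-dimensional detection of spatial interference effects'.

Zhang, Y. & Mondelli, M. (2024), 'Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods', *Advances in Neural Information Processing Systems* **37**.
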